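# AN OPTIMAL INERTIAL EXTRAGRADIENT ALGORITHM AND MATCHING LOWER BOUNDS FOR WEAKLY COUPLED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We determine how much acceleration is possible for the variational inequality of a smooth, strongly convex–strongly concave function with weakly coupled variables, $L_{xy}\le\sqrt{L_xL_y}$. If the two condition numbers are at least 2, the dimension-free complexity is
$$\Theta\Big(\big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}\big)\log(1/\varepsilon)\Big)$$
for small $\varepsilon$. An inertial extragradient algorithm that knows the constants attains this bound. The lower bound holds in $\ell^2$ for all randomized algorithms with any local oracle. It shows that the bound of Wang and Li is optimal up to its logarithmic factors, and that general problems are polynomially harder than bilinearly coupled ones. For deterministic algorithms we also find an arc of optimal trade-offs between the numbers of the two partial gradients.

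**Keywords:** Variational inequality, Saddle point problem, Extragradient algorithm, Inertial type algorithm, Lower complexity bound.

**MSC2020:** 90C47, 49J35, 68Q25.

## 1. Introduction

Let $H=H_1\times H_2$ be a product of real Hilbert spaces and let $C=C_1\times C_2$ be nonempty, closed and convex. Given a differentiable convex–concave function $\Phi$ on $H$, put $f=(\nabla_x\Phi,-\nabla_y\Phi)$. The saddle points of $\Phi$ on $C$ solve the variational inequality
$$\text{find } z^*\in C \text{ such that } \langle f(z^*),z-z^*\rangle\ge0,\quad\forall z\in C.\tag{1}$$

Extragradient algorithms are often combined with an inertial step in order to speed them up. Dong, Li and Yin [5] study such an algorithm and test it on an operator that is the sum of a symmetric and a skew-symmetric matrix. Without the skew part, inertia replaces the condition number by its square root. For general strongly monotone operators no such gain is possible. It is therefore natural to ask how much can be gained when the skew part is small. Local answers in terms of spectra are given in [2]. In problem (1), the skew part is the mixed derivative of $\Phi$.

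Let $\mu_x,\mu_y$ be the moduli of strong convexity and concavity, and let $L_x,L_y,L_{xy}$ be the Lipschitz constants of the partial gradients (Conditions 3.1 and 3.2). Set
$$\kappa_x=\frac{L_x}{\mu_x},\qquad\kappa_y=\frac{L_y}{\mu_y},\qquad\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},$$
$$K=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy},\qquad W=(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}.\tag{2}$$

Zhang, Hong and Zhang [20] proved the lower bound $\Omega(K\log(1/\varepsilon))$ for deterministic first-order algorithms; see also [8]. This order is attained when the coupling is bilinear [11, 17]. Similar bounds hold when a decomposition of the problem is given, with a separate oracle for each part [4, 9, 13].

For a general $\Phi$, accessed through its gradient, less is known. Improving on Lin, Jin and Jordan [15], Wang and Li [18] obtained, after a rescaling of the variables, the bound
$$\widetilde O\big((K+W)\log(1/\varepsilon)\big),\tag{3}$$
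where further logarithmic factors are hidden. For quadratic functions they reached $K$ up to a subpolynomial factor. Kovalev and Gasnikov [10] found the optimal algorithm when a single Lipschitz constant is used. Under weak coupling $W$ can be polynomially larger than $K$, and to our knowledge it has remained open whether $W$ is necessary.

Our purpose is to show that it is. We prove the following.

- If $L_{xy}\le\sqrt{L_xL_y}$ and $\kappa_x,\kappa_y\ge2$, every algorithm needs $\Omega((K+W)\log(1/\varepsilon))$ queries in $\ell^2$, for small $\varepsilon$. This holds even if it is randomized and receives $\Phi$ on a whole infinitesimal neighborhood of each query.
- With known constants, (3) holds without the hidden logarithms.
- If the two partial gradients are counted separately, the optimal counts of deterministic algorithms follow the hyperbola $N_xN_y=W^2$, in the range stated in Theorem 3.3.

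The upper bound assembles known tools: hybrid proximal extragradient steps [16], their acceleration by Monteiro and Svaiter (Lemma 2.2), recursive regularization [1], and the partial conjugation of [10].

The lower bound is the main contribution. It borrows the insertion of long quadratic chains between the coordinates of a coarse chain [14], the use of smoothed nonsmooth terms to hide coordinates [6, 7, 19], and the representation of monotone operators by saddle functions [12]. The new ingredient is the piecewise quadratic coupling (13). It carries the solution far along the chains, yet never reveals a coordinate ahead of them.

Section 2 collects definitions and two lemmas. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 illustrates the results.

## 2. Preliminaries

We write $N_C$ for the normal cone and $P_C$ for the projection. For a maximal monotone operator $A$ and $\nu>0$, put $J_\nu=(I+A/\nu)^{-1}$. All constants in $O(\cdot)$ are absolute. The next facts are standard [3].

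**Lemma 2.1.**

(i) *If $v\in A(z)$, then $\nu\|z-J_\nu w\|\le\|v+\nu(z-w)\|$.*

(ii) *If $0\in A(\bar z)$, then $\|J_\nu w-w\|^2+\|J_\nu w-\bar z\|^2\le\|w-\bar z\|^2$.*

The following inertial scheme is that of Monteiro and Svaiter [21]. We include its short proof.

**Lemma 2.2.** *Let $G$ be proper, lower semicontinuous and $\sigma$-strongly convex, with minimizer $u^*$. Let $r>0$, $t_0=0$ and $p^0=u^0$. For $j\ge0$ define $\alpha_j>0$ by $r\alpha_j^2=t_j+\alpha_j=:t_{j+1}$, and put*
$$w^j=u^j+\frac{\alpha_j}{t_{j+1}}(p^j-u^j),\qquad p^{j+1}=p^j-\alpha_jg^j,\tag{4}$$
*where $g^j\in\partial G(u^{j+1})$ and*
$$\|g^j+r(u^{j+1}-w^j)\|\le r\|u^{j+1}-w^j\|.\tag{5}$$
*Then $\|u^j-u^*\|\le\frac12\|u^0-u^*\|$ for $j\ge4\sqrt{r/\sigma}$.*

*Proof.* Let $e_j=t_j(G(u^j)-G(u^*))+\frac12\|p^j-u^*\|^2$, with the first term omitted for $j=0$. The subgradient inequality, (4) and (5) give
$$e_{j+1}-e_j\le t_{j+1}\Big(\langle g^j,u^{j+1}-w^j\rangle+\frac{\|g^j\|^2}{2r}\Big)\le0.$$
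Since $t_j\ge j^2/(4r)$, we obtain $\sigma\|u^j-u^*\|^2\le4r\|u^0-u^*\|^2/j^2$. $\square$

For $\lambda>0$ put $\|z\|_\lambda^2=\lambda\|x\|^2+\lambda^{-1}\|y\|^2$. Passing to the variables $(\sqrt\lambda\,x,\ y/\sqrt\lambda)$ makes this the Hilbert norm. It divides $L_x,\mu_x$ by $\lambda$ and multiplies $L_y,\mu_y$ by $\lambda$. It leaves $L_{xy}$, $K$ and $W$ unchanged. We call this *rescaling by $\lambda$*.

**Definition 2.1.** An *$x$-operation* is an evaluation of $\nabla_x\Phi$ or $P_{C_1}$, and a *$y$-operation* is an evaluation of $\nabla_y\Phi$ or $P_{C_2}$. An oracle is *local* if it gives the same answer at $z$ for any two functions that coincide near $z$.

A local oracle may return values, gradients and all higher derivatives that exist. Algorithms may choose their queries and output as arbitrary functions of the previous answers and, if randomized, of a random seed. In the latter case the queries and output are assumed measurable.

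## 3. The main results

We work under the following assumptions, and abbreviate $M=L_{xy}$.

**Condition 3.1** $\Phi$ is continuously differentiable on $H$, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.

**Condition 3.2** For all $x,x',y,y'$,
$$\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|\le L_x\|x-x'\|+M\|y-y'\|,$$
$$\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|\le M\|x-x'\|+L_y\|y-y'\|.$$

Problem (1) then has a unique solution $z^*$, the zero of $A=f+N_C$. Replacing $\Phi(x,y)$ by $-\Phi(y,x)$ if necessary, we may assume $\mu_x\le\mu_y$.

### 3.1. Algorithm

**Definition 3.1.** A *$\nu$-solver* for a maximal monotone operator $A$ takes a center $w$ and a starting point $z$. It returns $z^+$ and $v\in A(z^+)$ such that
$$\|v+\nu(z^+-w)\|\le\frac{\nu}{10}\|z-J_\nu w\|.\tag{6}$$
A *$\nu$-contraction* returns a point $z'$ with $\|z'-J_\nu w\|\le\frac12\|z-J_\nu w\|$.

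By Lemma 2.1(i), (6) implies
$$\|z^+-J_\nu w\|\le\tfrac1{10}\|z-J_\nu w\|,\qquad\|v+\nu(z^+-w)\|\le\tfrac\nu9\|z^+-z\|.\tag{7}$$
Solvers are constructed in Lemmas 3.1–3.3.

**Algorithm 3.1.**

**Initialization:** Choose $z^0\in H$. Put $\nu=\mu_y/2$ and $j_0=\lceil4\sqrt{\mu_y/\mu_x}\rceil$.

**Iterative Steps:** Given $z^k$, set $u^0=p^0=z^k$ and $t_0=0$. For $j=0,\dots,j_0-1$ perform Steps 1–3. Then set $z^{k+1}=u^{j_0}$.

**Step 1.** Compute $\alpha_j$, $t_{j+1}$ and the inertial point $w^j=(w_1,w_2)$ as in Lemma 2.2, with $r=\mu_y$.

**Step 2.** Apply the $\nu$-solver of Lemma 3.3, with center and starting point $w^j$, to the convex–concave function
$$\Phi(x,y)+\tfrac\nu2\|x-w_1\|^2+\nu\|y-w_2\|^2.$$
Denote its output by $(x,y)$ and $v$, and put $(a,b)=v-\big(\nu(x-w_1),-2\nu(y-w_2)\big)$.

**Step 3.** Set $u^{j+1}=(x,\ y-b/\mu_y)$ and $p^{j+1}=p^j-\alpha_j(a,-b)$.

**Lemma 3.1.** *Six calls to a $\nu$-contraction followed by one call to a $4\nu$-solver form a $\nu$-solver.*

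*Proof.* Let $d=\|z-J_\nu w\|$. The six calls give $z'$ with $d':=\|z'-J_\nu w\|\le d/64$. Apply the $4\nu$-solver with starting point $z'$ and center $w'=(w+3z')/4$.

The point $J_{4\nu}w'$ is a resolvent of $A+\nu(\cdot-w)$ at $z'$. Hence $\|J_{4\nu}w'-z'\|\le d'$ by Lemma 2.1(ii), and $\|z^+-z'\|\le1.1d'$ by (7). Therefore
$$\|v+\nu(z^+-w)\|\le\|v+4\nu(z^+-w')\|+3\nu\|z^+-z'\|\le3.7\nu d'\le\frac{\nu d}{10}.\qquad\square$$

**Lemma 3.2.** *Let $g$ be convex with $L$-Lipschitz gradient, and let $D$ be nonempty, closed and convex. Then $\nabla g+N_D$ has a $\nu$-solver that uses $O(1+\sqrt{L/\nu})$ gradients and projections.*

*Proof.* If $\nu\ge11L$, take
$$z^+=P_D(w-\nabla g(z)/\nu),\qquad v=\nu(w-z^+)+\nabla g(z^+)-\nabla g(z).\tag{8}$$
The left side $e$ of (6) satisfies $e\le\frac\nu{11}\|z^+-z\|\le\frac1{11}(e+\nu\|z-J_\nu w\|)$, which gives (6).

If $\nu<11L$, let $G$ be the sum of $g+\frac\nu2\|\cdot-w\|^2$ and the indicator of $D$. A projected gradient step of size $1/r$, $r=L+\nu$, with the subgradient formed as in (8), satisfies (5). So Lemma 2.2 provides a $\nu$-contraction of cost $O(\sqrt{L/\nu})$. Apply Lemma 3.1 at $\nu,4\nu,16\nu,\dots$ until $11L$ is reached. The costs form a geometric series. $\square$

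**Lemma 3.3.** *Let $\Phi$ be convex–concave and satisfy Condition 3.2. Then $A=f+N_C$ has a $\nu$-solver that uses*
$$O\Big(\big(1+M/\nu\big)\big(1+\sqrt{L_x/(M+\nu)}\big)\Big)$$
*$x$-operations, and the corresponding number, with $L_y$, of $y$-operations.*

*Proof.* Let $z=(x,y)$, $\bar z=J_\nu w$ and $d=\|z-\bar z\|$.

*Case $\nu\ge16M$.* Let $\hat z=(\hat x,\hat y)$ consist of the resolvents, at the two components of $w$, of $\nabla_x\Phi(\cdot,y)+N_{C_1}$ and $-\nabla_y\Phi(x,\cdot)+N_{C_2}$. Lemma 2.1(i) gives $\|\hat z-\bar z\|\le Md/\nu$, so $\|\hat z-z\|\le17d/16$.

Apply the solver of Lemma 3.2 twice to each of these two operators, starting the second call from the output of the first. We obtain $z^+=(x^+,y^+)$ and $(v_1,v_2)$ with
$$\|(v_1,v_2)+\nu(z^+-w)\|\le\tfrac{\nu}{100}\|\hat z-z\|,\qquad\|z^+-z\|\le1.01\|\hat z-z\|.$$
The vector
$$v=\big(v_1+\nabla_x\Phi(z^+)-\nabla_x\Phi(x^+,y),\ \ v_2-\nabla_y\Phi(z^+)+\nabla_y\Phi(x,y^+)\big)$$
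belongs to $A(z^+)$. The left side of (6) is at most $(0.01\nu+1.01M)\frac{17}{16}d<\nu d/10$.

*Case $\nu<16M$.* Put $\rho=16M$ and $B=A+\nu(\cdot-w)$. Apply the $(\nu+\rho)$-solver just constructed, with starting point $z$ and center $(\nu w+\rho z)/(\nu+\rho)$. By (7), $g=v+\nu(z^+-w)\in B(z^+)$ satisfies
$$\|g+\rho(z^+-z)\|\le\tfrac\rho4\|z^+-z\|.$$
Since $B$ is $\nu$-strongly monotone, the extragradient point $\tilde z=z-g/\rho$ obeys
$$\begin{aligned}\|\tilde z-\bar z\|^2&=d^2-\tfrac2\rho\langle g,z^+-\bar z\rangle+\|g/\rho+z^+-z\|^2-\|z^+-z\|^2\\&\le d^2-\tfrac{2\nu}\rho\|z^+-\bar z\|^2-\tfrac{15}{16}\|z^+-z\|^2\le\big(1-\tfrac{\nu}{4\rho}\big)d^2.\end{aligned}$$
Thus $\lceil6\rho/\nu\rceil$ such steps form a $\nu$-contraction. Applying Lemma 3.1 at $\nu,4\nu,\dots$, we need $O(M/\nu)$ calls to the solver of the first case, all with parameters in $[16M,64M]$. $\square$

### 3.2. The convergence analysis

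**Theorem 3.1.** *Under Conditions 3.1 and 3.2, with $\mu_x\le\mu_y$, Algorithm 3.1 satisfies $\|z^k-z^*\|\le2^{-k}\|z^0-z^*\|$. Each iteration uses*
$$O\bigg(\frac{M+\mu_y+\sqrt{L_x(M+\mu_y)}}{\sqrt{\mu_x\mu_y}}\bigg)\tag{9}$$
*$x$-operations, and the corresponding number, with $L_y$, of $y$-operations.*

*Proof.* For $x\in C_1$ and $s\in H_2$ define
$$G(x,s)=\sup_{y\in C_2}\Big\{\Phi(x,y)+\frac{\mu_y}2\|y-s\|^2\Big\},$$
and put $G=+\infty$ elsewhere. This function is lower semicontinuous and $\mu_x$-strongly convex.

Suppose $(a,b)\in A(x,y)$ and $s=y-b/\mu_y$. The expression in braces is concave in $y$, and its first-order condition holds at $y$. So $y$ attains the supremum, and $(a,-b)\in\partial G(x,s)$. In particular, $G$ is proper and $z^*$ minimizes it.

In Step 2 we have $(a,b)\in A(x,y)$. By (7), the vector
$$e=(e_1,e_2)=\big(a+2\nu(x-w_1),\ b-\nu(y-w_2)\big)$$
satisfies $\|e\|\le\frac\nu9\|(x,y)-w^j\|$. With $u^{j+1}=(x,s)$ we have $y-w_2=2(s-w_2)+e_2/\nu$. Hence $\|e\|\le\frac\nu4\|u^{j+1}-w^j\|$. Moreover,
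$$(a,-b)+\mu_y(u^{j+1}-w^j)=(e_1,-2e_2),$$
so (5) holds with $r=\mu_y$. Lemma 2.2 shows that each iteration halves the distance to $z^*$.

The function in Step 2 satisfies Condition 3.2 with constants $L_x+\nu$, $L_y$, $M$. Multiplying the cost in Lemma 3.3 by $j_0$ gives (9). $\square$

### 3.3. The hard problems

In this subsection $H_1=H_2=\ell^2$, $C=H$, and
$$\mu_x\le\mu_y\le M/48,\qquad M\le\min\{L_x,L_y\}/22.\tag{10}$$
Put $m=M/6$ and fix $\delta\ge0$. Sequences are indexed by $j\ge0$.

**Two chains.** For $L\in\{L_x,L_y\}$ put $\Lambda=L/2$, $\ell=\Lambda/8$ and $n=2\lfloor\sqrt{\ell/(8m)}\rfloor$. Then $n$ is even, $n\ge2$, and
$$\tfrac15\sqrt{L/M}\le n\le\sqrt{\ell/(2m)}.\tag{11}$$
Call the indices $1+in$, $i\ge0$, *joints*. Let $\omega_j=n^{-1/2}$ at joints and $\omega_j=1$ elsewhere. Define self-adjoint operators by
$$\langle\Delta u,u\rangle=\ell\sum_{j\ge0}(\omega_ju_j-\omega_{j+1}u_{j+1})^2,\qquad T=I-\Delta/\Lambda,\qquad Q=\Lambda(T^{-1}-I).$$
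The matrix $T$ is tridiagonal, with diagonal entries in $[3/4,1]$ and off-diagonal entries in $[0,1/8]$. Also $I/2\preceq T\preceq I$ and $Q\succeq\Delta$. By the Cauchy–Schwarz inequality and (11),
$$\tfrac12\langle Qu,u\rangle\ge\frac{\ell}{2n^2}\sum_i(u_{1+in}-u_{1+(i+1)n})^2\ge m\sum_i(u_{1+in}-u_{1+(i+1)n})^2.\tag{12}$$
Let $\varrho(u)=\delta\sum_j|u_j|$ if $u_j\ge0$ at every joint, and $\varrho(u)=+\infty$ otherwise. Subscripts $x$ and $y$ will distinguish the two chains.

**The coupling.** For $u,v\in\ell^2$ write
$$X_i=u_{1+in_x},\quad Y_i=v_{1+in_y},\quad p_i=X_i-X_{i+1},\quad q_i=Y_i-Y_{i+1}.$$
Define
$$\Gamma(u,v)=m\sum_{i\ge0}\big[X_iY_{i+1}-X_{i+1}Y_i+\eta(p_i,q_i)\big],\qquad\eta(p,q)=(q-p)\max\{p,q\}.\tag{13}$$
The function $\eta$ is continuously differentiable, with
$$\partial_p\eta=-p-|p-q|,\qquad\partial_q\eta=q+|p-q|.\tag{14}$$
Let
$$S(u,v)=\Gamma(u,v)+\frac{\gamma_x}2\sum_iX_i^2-\frac{\gamma_y}2\sum_iY_i^2+\beta(u_0,u_1,v_0,v_1).$$
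The numbers $\gamma_x,\gamma_y\ge0$ and the linear form $\beta$ will be chosen in Lemma 3.6. Put
$$\Psi(u,v)=\tfrac12\langle Q_xu,u\rangle+\varrho_x(u)+S(u,v)-\tfrac12\langle Q_yv,v\rangle-\varrho_y(v).$$

**The function.** Let $U,V$ be linear isometries of $\ell^2$ into itself, with columns $U_j,V_j$. Define
$$E(x,y)=\min_u\max_v\Big\{\Psi(u,v)+\frac{\Lambda_x}2\|x-Uu\|^2-\frac{\Lambda_y}2\|y-Vv\|^2\Big\},\tag{15}$$
$$\Phi(x,y)=E(x,y)+\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2.$$
Let $\Phi^{k,l}$ be defined in the same way, with $u_j=0$ for $j>k$ and $v_j=0$ for $j>l$ imposed in (15). It depends only on $U_0,\dots,U_k$ and $V_0,\dots,V_l$.

**Lemma 3.4.** *The functions $\Phi$ and $\Phi^{k,l}$ satisfy Conditions 3.1 and 3.2.*

*Proof.* The same argument applies to both. By (14), $\eta(p,q)+p^2-q^2$ has partial derivatives $p-|p-q|$ and $-q+|p-q|$. The first is nondecreasing in $p$ and the second is nonincreasing in $q$. Together with (12), this shows that $\Psi$ is convex–concave. Hence (15) has a unique saddle point $(u,v)$.

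For fixed $y$, $E(\cdot,y)$ is the Moreau envelope of a proper lower semicontinuous convex function. So it is convex, and its gradient $\Lambda_x(x-Uu)$ is $\Lambda_x$-Lipschitz. Since $\Lambda_x+\mu_x\le L_x$, the constant $L_x$ is admissible.

Now replace $y$ by $y'$, and let $(u',v')$ be the new saddle point. Monotonicity gives $\|v-v'\|\le\|y-y'\|$. By (13) and (14), $\nabla_uS$ is Lipschitz in $v$ with constant $(2+4)m=M$. The expression in (15) is $\Lambda_x$-strongly convex in $u$, so
$$\Lambda_x\|u-u'\|\le M\|v-v'\|\le M\|y-y'\|.$$
This is the required mixed bound. The assertions about $y$ follow symmetrically. $\square$

Call a pair $(k,l)$ of even integers *admissible* if, for some $i\ge0$,
$$in_x+2\le k\le(i+1)n_x,\qquad in_y+2\le l\le(i+1)n_y.\tag{16}$$

**Lemma 3.5.** *Let $(k,l)$ be admissible. Suppose that*
$$|\langle x,U_j\rangle|\le\frac{\delta}{3\Lambda_x}\quad(j\ge k),\qquad|\langle y,V_j\rangle|\le\frac{\delta}{3\Lambda_y}\quad(j\ge l).$$
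*Then the saddle point of (15) coincides with that of the restricted problem defining $\Phi^{k,l}(x,y)$.*

*Proof.* Let $(u,v)$ solve the restricted problem. We check the optimality conditions of (15). Suppress the subscript $x$ and put $\xi=T^{-1}u$. The conditions for $u$ say that
$$s_j:=-\Lambda(\xi_j-\langle x,U_j\rangle)-\partial_{u_j}S(u,v)$$
is a subgradient of the $j$-th term of $\varrho$ at $u_j$. They hold for $j\le k$.

The index $k\ge2$ is even, so it is not a joint. Thus $\partial_{u_k}S=0$ and $|s_k|\le\delta$, whence $|\xi_k|\le4\delta/(3\Lambda)$. For $j>k$ we have $(T\xi)_j=0$, so $|\xi_j|\le(|\xi_{j-1}|+|\xi_{j+1}|)/6$. It follows that $\sup_{j>k}|\xi_j|\le|\xi_k|/5$, and
$$\Lambda\,|\xi_j-\langle x,U_j\rangle|\le\delta\qquad(j>k).\tag{17}$$
If $j>k$ is not a joint, (17) gives $|s_j|\le\delta$, as required.

Let $j>k$ be the joint carrying $X_b$. By (16), $b\ge1$, and $X_{b'}=Y_{b'}=0$ for all $b'\ge b$. Put $p=X_{b-1}$ and $q=Y_{b-1}$. From (13) and (14),
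$$\partial_{X_b}S=m\,(p-q+|p-q|)\ge0,\qquad-\partial_{Y_b}S=m\,(q-p+|p-q|)\ge0.\tag{18}$$
The first inequality and (17) give $s_j\le\delta$. This is the required condition, since the subdifferential at zero of a joint term is $(-\infty,\delta]$. The second inequality in (18) treats $v$ in the same way. $\square$

Put
$$h=\frac{24\sqrt{\mu_x\mu_y}}M,\qquad r=1-h,\qquad t=\sqrt{\mu_x/\mu_y}.$$
By (10), $h\le t/2\le1/2$.

**Lemma 3.6.** *There are $\gamma_x,\gamma_y\ge0$ and $\beta$, independent of $U,V,\delta$, with the following properties. The saddle point of $\Phi$ is $z^*=(U\bar u,V\bar v)$, where $(\bar u,\bar v)$ does not depend on $U,V$ and is continuous in $\delta$ at $0$. For $\delta=0$ it is nonzero, and for every $i\ge0$,*
$$\|(\bar u_j)_{j\ge in_x}\|\ge\tfrac34r^i\|\bar u\|,\qquad\|(\bar v_j)_{j\ge in_y}\|\ge\tfrac34r^i\|\bar v\|.\tag{19}$$

*Proof.* Put $\mu'=\Lambda\mu/(\Lambda+\mu)$ for each chain. Let $(u,v)$ be the saddle point of
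$$\Psi(u,v)+\tfrac{\mu_x'}2\|u\|^2-\tfrac{\mu_y'}2\|v\|^2.\tag{20}$$
The optimality conditions show that $z^*=(U\bar u,V\bar v)$, with $\bar u=\Lambda_xu/(\Lambda_x+\mu_x)$ and $\bar v=\Lambda_yv/(\Lambda_y+\mu_y)$. We solve (20) for $\delta=0$.

*One chain.* Solve
$$\ell(2\phi_j-\phi_{j-1}-\phi_{j+1})+\mu\phi_j=0\quad(2\le j\le n),\qquad\phi_1=1,\quad\phi_{n+1}=r.$$
The maximum principle gives $0<\phi_j\le1$. Extend $\phi$ to all $j\ge0$ by $\phi_{j+n}=r\phi_j$, and put $\xi_j=\phi_j/\omega_j$. Then $(\Delta+\mu)\xi$ vanishes at all $j\ge2$ that are not joints.

The numbers $\tau_j=\ell(\phi_j-\phi_{j+1})$ satisfy $\tau_1\ge0$, $\tau_n\ge\tau_1-\mu n$ and $\tau_0=\tau_n/r$. Therefore
$$(\Delta\xi)_1=(\tau_1-\tau_0)/\sqrt n\le2\mu\sqrt n=2\mu\xi_1.$$
Let $\zeta=T\xi$. Then $\zeta_j\ge\frac34\xi_j$ for all $j$, and $\|\zeta\|\le\|\xi\|$. Since $\xi_{j+n}=r\xi_j$, the sequence $\zeta$ satisfies the tail estimate in (19). Furthermore,
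$$(Q+\mu')\zeta=\frac{\Lambda}{\Lambda+\mu}(\Delta+\mu)\xi.$$
So $((Q+\mu')\zeta)_j$ vanishes at the non-joints $j\ge2$. At every joint it equals $c\,\zeta_j$, for one constant $c\le4\mu$.

*Both chains.* Let $u$ and $v$ be the multiples of the two sequences $\zeta$ for which $X_i=r^i$ and $Y_i=tr^i$. Then $p_i=hr^i\ge q_i=thr^i$, so $\partial_p\eta=q_i-2p_i$ and $\partial_q\eta=p_i$. For $i\ge1$,
$$\partial_{X_i}\Gamma=m\big[Y_{i+1}-Y_{i-1}+(t-2)(p_i-p_{i-1})\big]=-\frac{2mh(t-h)}{r}X_i,$$
$$\partial_{Y_i}\Gamma=m\big[X_{i-1}-X_{i+1}+p_i-p_{i-1}\big]=\frac{2mh}tY_i.$$
Choose
$$\gamma_x=\frac{2mh(t-h)}r-c_x\ge mht-4\mu_x=0,\qquad\gamma_y=\frac{2mh}t-c_y\ge8\mu_y-4\mu_y>0.$$
All partial derivatives of the smooth part of (20) with index $j\ge2$ now vanish. Choose $\beta$ so that the remaining four vanish. The joint coordinates are positive, so $(u,v)$ is the saddle point, and (19) follows.

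Finally, let $(u^\delta,v^\delta)$ be the saddle point for $\delta>0$. Adding the saddle point inequalities of the two problems gives
$$\mu_x'\|u^\delta-u\|^2+\mu_y'\|v^\delta-v\|^2\le2\delta\sum_j(|u_j|+|v_j|).$$
The last sum is finite, which proves the continuity. $\square$

**Remark 3.1.** We also need an uncoupled problem. Assume only $\kappa_x,\kappa_y\ge2$. Use the same construction with no joints, $\omega_j\equiv1$ and $S=\beta(u_0)$. The proofs of Lemmas 3.4 and 3.5 apply, for all even $k,l\ge2$.

In the proof of Lemma 3.6 take $v=0$ and $u=T_x\xi$, where $\xi_j=e^{-j\theta}$ and $2\sinh(\theta/2)=\sqrt{\mu_x/\ell_x}$. Then $(\Delta_x+\mu_x)\xi$ vanishes for $j\ge1$, and $\theta\le4/\sqrt{\kappa_x}$. With the appropriate $\beta$ we obtain, for $\delta=0$,
$$\bar v=0,\qquad\|(\bar u_j)_{j\ge k}\|\ge\tfrac34e^{-4k/\sqrt{\kappa_x}}\|\bar u\|.\tag{21}$$

### 3.4. Optimality

**Theorem 3.2.** *Let $\lambda=\sqrt{L_x/L_y}$.*

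(i) *Under Conditions 3.1 and 3.2, Algorithm 3.1, applied after rescaling by $\lambda$, reduces $\|z^0-z^*\|_\lambda$ by a factor $\varepsilon\le1/2$ with $O((K+W)\log(1/\varepsilon))$ operations.*

(ii) *Let $L_{xy}\le\sqrt{L_xL_y}$, $\kappa_x,\kappa_y\ge2$, $C=H=\ell^2\times\ell^2$ and $R>0$. Consider any randomized algorithm making $N$ queries to a local oracle. There is a function satisfying Conditions 3.1 and 3.2, with $\|z^*\|_\lambda=R$, for which the output $z$ obeys*
$$\|z-z^*\|_\lambda\ge10^{-3}R\,\exp\Big(-\frac{c_0N}{K+W}\Big)$$
*with probability at least $9/10$. Here $c_0$ is an absolute constant.*

*Thus, in the setting of* (ii), *the complexity is $\Theta((K+W)\log(1/\varepsilon))$ for $\varepsilon\le10^{-6}$.*

*Proof.* After rescaling, $L_x=L_y=L$, and we may assume $\mu_x\le\mu_y$. Then $W=\sqrt{LM/(\mu_x\mu_y)}$. Since $\mu_y\le L$, the quantity (9) is $O(K+W)$. This proves (i).

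For (ii), first assume (10) and use the function of Section 3.3 with $\delta>0$. Here $n_x=n_y=n$, so $(2s,2s)$ is admissible for every $s\ge1$. We take $U_j=V_j=e_{\pi(j)}$, where $(e_j)$ is the standard basis and $\pi$ is an increasing sequence chosen as follows.

Put $\pi(0)=0$ and $\pi(1)=1$. Suppose $\pi(j)$ is fixed for $j<2s$. Let $z^s$ be the $s$-th query of the algorithm when each earlier query $z^{s'}$ is answered from $\Phi^{2s',2s'}$. For $s=N+1$, let $z^s$ be the output. These answers involve only columns already fixed.

The tails of the random element $z^s$ tend to zero almost surely. So we can choose $\pi(2s)>\pi(2s-1)$ such that the coordinates of $z^s$ with index at least $\pi(2s)$ have norm at most $\delta/(6\Lambda)$, except with probability $1/(10(N+1))$. Put $\pi(2s+1)=\pi(2s)+1$. After step $N+1$, extend $\pi$ arbitrarily.

With probability at least $9/10$, all $N+1$ tail bounds hold. Lemma 3.5 then shows that $\Phi=\Phi^{2s,2s}$ on a neighborhood of each $z^s$. By locality and induction, the run just described is the true run on $\Phi$.

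Let $i=\lceil(2N+2)/n\rceil\le2N/n+2$. On the columns with index at least $in$, the output has norm at most $\delta/(6\Lambda)$. Take $\delta$ small, depending only on $N$ and the constants. Lemma 3.6 gives
$$\|z^{N+1}-z^*\|\ge\tfrac12r^i\|z^*\|\ge\tfrac18e^{-480N/W}\|z^*\|.\tag{22}$$
Here we used $r\ge1/2$, $r\ge e^{-2h}$ and $h/n\le120/W$, the last by (11).

The same argument for the problem of Remark 3.1, which does not require (10), gives
$$\|z^{N+1}-z^*\|\ge\tfrac12e^{-4(2N+2)/\sqrt{\kappa_x}}\|z^*\|\ge10^{-3}e^{-8N/\sqrt{\kappa_x}}\|z^*\|.\tag{23}$$

Now assume only $M\le L$. Then $\kappa_{xy}\le W$, so $K+W\le2(\sqrt{\kappa_x}+W)$. If $\mu_y\le M/1056$, (10) holds with $M/22$ in place of $M$. We then use the better of (22) and (23), with $W/\sqrt{22}$ in place of $W$. Otherwise $W\le33\sqrt{\kappa_x}$, and (23) suffices.

Finally, $\|z^*\|$ is known before $\pi$ is chosen. Replacing $\Phi$ by $a^2\Phi(\cdot/a)$ throughout preserves all the constants, and a suitable $a$ makes $\|z^*\|=R$. $\square$

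**Remark 3.2.** If $L_{xy}>\sqrt{L_xL_y}$, then $W\le\kappa_{xy}$. Part (i) then has the order of the deterministic lower bound of [20].

We next count the two partial gradients separately. Whether $\Phi$ is bilinearly coupled or not, $x$ and $y$ can be queried at different frequencies, but a saving on one side has an exact price on the other.

**Theorem 3.3.** *Let $N_x,N_y$ be real numbers such that*
$$N_xN_y=W^2,\qquad N_x\ge7\max\{\sqrt{\kappa_x},\kappa_{xy}\},\qquad N_y\ge7\max\{\sqrt{\kappa_y},\kappa_{xy}\},$$
*and put $\lambda=(N_y/N_x)\sqrt{L_x/L_y}$.*

(i) *Under Conditions 3.1 and 3.2, Algorithm 3.1, applied after rescaling by $\lambda$, halves $\|z^k-z^*\|_\lambda$ with $O(N_x)$ $x$-operations and $O(N_y)$ $y$-operations.*

(ii) *Let $C=H=\ell^2\times\ell^2$. Consider any deterministic algorithm whose queries are at most $s_x$ evaluations of $\nabla_x\Phi$ and at most $s_y$ evaluations of $\nabla_y\Phi$. There is a function satisfying Conditions 3.1 and 3.2, with $z^*\ne0$, for which the output $z$ obeys*
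$$\|z-z^*\|_\lambda\ge\frac38\exp\Big(-480\Big(\frac{s_x}{N_x}+\frac{s_y}{N_y}\Big)\Big)\|z^*\|_\lambda.$$

*Proof.* After rescaling, $L_x/L_y=N_x^2/N_y^2$. Hence
$$N_x^2=\frac{L_xM}{\mu_x\mu_y},\qquad N_y^2=\frac{L_yM}{\mu_x\mu_y}.$$
The hypotheses become $49\max\{\mu_x,\mu_y\}\le M\le\min\{L_x,L_y\}/49$. So (10) holds, after exchanging the variables if necessary, and (i) follows from (9).

For (ii) take $\delta=0$ and build $U,V$ during the run. We maintain an admissible pair $(k,l)$, with index $i$ as in (16), such that the columns $U_j$, $j<k$, and $V_j$, $j<l$, are fixed. Every new column is chosen orthogonal to the earlier columns and to all queries made so far. Initially $k=l=2$ and $i=0$.

At a query, Lemma 3.5 applies whatever the later choices are. The restricted problem depends on $U_k,V_l$ only through their inner products with the query, which will be zero. So the saddle point $(u,v)$ of (15) is already determined.

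To return $\nabla_x\Phi=\Lambda_x(x-Uu)+\mu_xx$, we fix $U_k,U_{k+1}$ and increase $k$ by 2. If $k$ now exceeds $(i+1)n_x$, we also fix columns of $V$ until $l=(i+1)n_y+2$, and increase $i$ by 1. Queries of $\nabla_y\Phi$ are treated symmetrically.

Each increase of $i$ consumes $n_x/2$ queries of the first kind or $n_y/2$ of the second. At the end, therefore, $i\le2s_x/n_x+2s_y/n_y$. Choose the remaining columns orthogonal to the output as well. By (19), the error is at least $\frac34r^{i+1}\|z^*\|$. The bounds $h/n_x\le120/N_x$ and $h/n_y\le120/N_y$ finish the proof. $\square$

The same results settle the residual rate without strong convexity.

**Corollary 3.1.** *Consider convex–concave functions satisfying Condition 3.2 with $L_x=L_y=L\ge M$, for which (1) has a solution of norm at most $R$. For $N\ge1$ put*
$$\nu=\frac{L}{N^2}+\frac{\sqrt{LM}}{N}.$$
*With $O(N)$ operations one can find $z$ and $v\in f(z)+N_C(z)$ with $\|v\|\le2\nu R$. Conversely, let $C=H=\ell^2\times\ell^2$. For every randomized algorithm making $N$ local queries, some such function forces $\|f(z)\|\ge c_1\nu R$ at the output with probability at least $9/10$. Here $c_1>0$ is absolute.*

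*Proof.* Apply the solver of Lemma 3.3 with $w=z=0$. Its cost is $O(N)$. Since $\|J_\nu0\|\le R$, (6) and (7) give $\|v\|\le\nu\|z^+\|+\nu R/10\le2\nu R$.

For the converse, use Theorem 3.2(ii) with $\mu_x=\mu_y=\nu/4\le L/2$. Then $K+W\ge N$, and $\|f(z)\|\ge\frac\nu4\|z-z^*\|$. $\square$

## 4. Illustrations

The examples below are consequences of the theorems. No numerical experiments are reported.

**Example 4.1.** Let $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, with $\kappa$ large. Then $K=3\sqrt\kappa$ and $W=\kappa^{3/4}$. Table 1 lists the orders of complexity, with logarithmic factors omitted.

| Class of problems | Lower bound | Upper bound |
|---|---|---|
| Bilinear coupling [11, 17, 20] | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| General coupling [18, 20] | $\kappa^{1/2}$ | $\kappa^{3/4}$ |
| General coupling, Theorem 3.2 | $\kappa^{3/4}$ | $\kappa^{3/4}$ |

TABLE 1. Complexity for $\kappa_x=\kappa_y=\kappa_{xy}^2=\kappa$.

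The plain extragradient algorithm has order $\kappa$. Thus inertia does accelerate these problems, but on general functions no algorithm can reach the square root.

**Example 4.2.** With the same constants, Theorem 3.3 covers the arc $N_xN_y=\kappa^{3/2}$, $7\sqrt\kappa\le N_x\le\kappa/7$. One may use only $O(\sqrt\kappa)$ evaluations of $\nabla_x\Phi$ per halving of the error, at the price of $O(\kappa)$ evaluations of $\nabla_y\Phi$. In $\ell^2$, no deterministic algorithm improves both orders at once.

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, AISTATS, 2020.

[3] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

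[4] Y. Chen, G. Lan and Y. Ouyang, *Accelerated schemes for a class of variational inequalities*, Math. Program., **165**(2017), 113–149.

[5] Q.L. Dong, X.H. Li and T.C. Yin, *A self-adaptive subgradient extragradient algorithm with inertial effects for variational inequalities*.

[6] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity, **68**(2022), 101590.

[7] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31**(2015), 1–14.

[8] A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas, *Linear lower bounds and conditioning of differentiable games*, ICML, 2020.

[9] Y. Jin, A. Sidford and K. Tian, *Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods*, COLT, 2022.

[10] D. Kovalev and A. Gasnikov, *The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization*, NeurIPS, 2022.

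[11] D. Kovalev, A. Gasnikov and P. Richtárik, *Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling*, NeurIPS, 2022.

[12] E. Krauss, *A representation of maximal monotone operators by saddle functions*, Rev. Roumaine Math. Pures Appl., **30**(1985), 823–837.

[13] J. Lee, E.K. Ryu and C. Yun, *Nesterov acceleration with operator decomposition*, arXiv:2604.11105, 2026.

[14] H. Li, Y. Tian, J. Zhang and A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, NeurIPS, 2021.

[15] T. Lin, C. Jin and M.I. Jordan, *Near-optimal algorithms for minimax optimization*, COLT, 2020.

[16] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., **7**(1999), 323–345.

[17] K.K. Thekumparampil, N. He and S. Oh, *Lifted primal-dual method for bilinearly coupled smooth minimax optimization*, AISTATS, 2022.

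[18] Y. Wang and J. Li, *Improved algorithms for convex-concave minimax optimization*, NeurIPS, 2020.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

[20] J. Zhang, M. Hong and S. Zhang, *On lower iteration complexity bounds for the convex concave saddle point problems*, Math. Program., **194**(2022), 901–935.

[21] R.D.C. Monteiro and B.F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., **23**(2013), 1092–1125.
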